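# Compatibility of simultaneous modal regressions: stability, reciprocity and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several responses can be modelled by giving each one a nonlinear modal regression on the others. Such a system need not be satisfied by any joint distribution. We determine when it is, for positive continuous densities that vanish at infinity and continuous systems whose subsystems have at most one solution. A density with strictly unimodal full conditionals exists if and only if the iterated conditional modes algorithm is stable under partial steps and small errors. The density can then be chosen infinitely differentiable. For nonsingular $C^2$ systems, prescribed positive curvatures at the modes are attainable if and only if, in addition, a pairwise reciprocity identity holds. We also prove that no algorithm decides whether a linear system with rational coefficients gives the almost surely unique conditional modes of a density. When the coefficients depend on one covariate, the strictly unimodal problem is undecidable as well.

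**KEYWORDS**

compatibility, conditional specification, iterated conditional modes, modal regression, undecidability

## 1 | INTRODUCTION

New cases and new deaths in an epidemic move together, and both series are skewed and noisy. Modal regression suits such data because it targets the most likely value of a response (Kemp & Santos Silva, 2012; Yao & Li, 2014). Ullah et al. (2022) developed its nonlinear version for dependent samples and fitted it to the two series separately. In their Remark 6, they proposed a joint model in which each series has a modal regression on the current value of the other. Each equation of this model needs only a scalar kernel, whereas the vector mode regression of Kemp et al. (2020) smooths in all responses at once.

The proposal raises a question that comes before estimation: is there any distribution with these conditional modes? For full conditional densities, the analogous question is the subject of Hammersley–Clifford theory and the literature on conditional specification (Arnold et al., 1999; Berti et al., 2014; Besag, 1974). For Gaussian conditionals with linear means, the answer is a symmetry and positivity condition on one matrix. These results do not cover modal regression, which leaves the shape of every conditional density free.

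The closest work is in game theory. A log-density with prescribed conditional modes is a best-response potential, a relative of the ordinal potentials of Monderer and Shapley (1996). Voorneveld (2000) characterized best-response potentials in order-theoretic terms, without requiring continuity. Ewerhart (2020) derived necessary conditions on cross-derivatives for smooth ordinal potentials. In this paper, we give necessary and sufficient conditions for smooth densities, with any number of nonlinear equations, provided that subsystems have at most one solution.

We then show that no general algorithm can test compatibility, even for linear equations. Kozyakin (1990), motivated by asynchronous systems, ruled out semialgebraic criteria for the stability of matrix products. Blondel and Tsitsiklis (2000) proved that boundedness of products of general matrices is undecidable. The matrices that arise here are very special: each changes one coordinate, and they may act in any order. The main step of our proof forces such updates to carry out a synchronous computation.

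Section 2 treats nonlinear systems, Section 3 treats linear systems, and Section 4 concludes. All proofs are in the appendices.

## 2 | SYSTEMS OF NONLINEAR MODAL REGRESSIONS

### 2.1 | Model framework

Let $Y_t\in\mathbb R^m$, and let $X_t$ collect the lags and covariates of all equations. The model is

$$Mode(Y_{jt}\mid Y_{-j,t},X_t)=r_j(Y_{-j,t},X_t),\qquad j=1,\dots,m. \tag{1}$$

We fix a value of $X_t$ and suppress it. Throughout, a *density* is a positive continuous probability density on $\mathbb R^m$ that tends to zero at infinity, and $\|\cdot\|$ is the maximum norm. With $e_j$ the $j$th unit vector, put

$$g_j(y)=y_j-r_j(y_{-j}),\qquad P_jy=y-g_j(y)e_j,\qquad \Sigma_T=\{y:g_j(y)=0\text{ for all }j\in T\},$$

and write $\Sigma_j=\Sigma_{\{j\}}$.

The system is *compatible* if there is a density $f$ whose sections $y_j\mapsto f(y)$ all increase strictly up to $r_j(y_{-j})$ and decrease strictly afterwards. It is *weakly compatible* if $r_j(y_{-j})$ is only required to maximize each section.

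Applying the maps $P_j$ in succession is the iterated conditional modes (ICM) algorithm of Besag (1986). We also allow partial steps and errors. A *$\delta$-step* changes one coordinate $y_j$ to a value between $y_j$ and $r_j(y_{-j})+\eta$, where $|\eta|\le\delta$. A *$\delta$-path* is a sequence of such steps, with coordinates taken in any order. The system is *stable* if it has the following two properties.

**S1** For every bounded set there is $\delta>0$ such that all $\delta$-paths starting in it remain in a common bounded set.

**S2** Every bounded path whose $n$th step is a $\delta_n$-step, with $\delta_n\to0$, converges.

### 2.2 | Compatibility

We use two regularity conditions.

**C1** The $r_j$ are continuous. For every $T$ and $y_{-T}$, the equations $g_j(y)=0$, $j\in T$, have at most one solution $y_T$.

**C2** The $r_j$ are $C^2$, and $(\partial_kg_j)_{j,k\in T}$ is nonsingular on $\Sigma_T$ for every $T$.

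*Condition C1* ensures that the system identifies the conditional mode of every block of responses. *Condition C2* is the corresponding rank condition. For a $C^2$ system, both hold if all principal minors of $(\partial_kg_j)$ are positive everywhere (Gale & Nikaido, 1965).

**Theorem 1** *Under C1, the following are equivalent.*

*(a) The system is compatible.*

*(b) There is a $C^\infty$ density with $g_j\,\partial_jf<0$ outside $\Sigma_j$, for every $j$.*

*(c) The system is stable.*

The passage from (c) to (a) follows the idea of Conley (1978) that absence of approximate recurrence yields a Lyapunov function. The other implications rest on a maximum of profile log-densities (Lemma 1), which flattens a density along all the modal surfaces at once.

**Corollary 1** *(a) If $|r_j(y_{-j})-r_j(y'_{-j})|\le\sum_kL_{jk}|y_k-y_k'|$ for a nonnegative matrix $L$ of spectral radius below one, then C1 holds and the system is stable and compatible.*

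*(b) For $m=2$, under C1, the system is compatible if and only if the iterates of $r_1\circ r_2$ converge locally uniformly to a constant.*

For example, a smooth density can have $Mode(Y_1\mid Y_2)=Y_2/2$ and $Mode(Y_2\mid Y_1)=-Y_1/2$. Slopes of opposite signs are impossible for linear conditional means with finite variances.

### 2.3 | Curvature and cross-equation restrictions

Asymptotic theory for modal regression relies on curvature at the mode. Let $w_j:\Sigma_j\to(0,\infty)$ be continuous. The system is *regularly compatible with curvatures $w_j$* if some $C^2$ density satisfies, for every $j$,

$$g_j\,\partial_jf<0\ \text{ outside }\Sigma_j,\qquad -\partial_j^2\log f=w_j\ \text{ on }\Sigma_j .$$

**Theorem 2** *Under C1 and C2, the system is regularly compatible with curvatures $w_j$ if and only if it is stable and*

$$w_j\,\partial_kr_j=w_k\,\partial_jr_k\quad\text{on }\Sigma_j\cap\Sigma_k,\qquad j\ne k. \tag{2}$$

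The necessity of the reciprocity identity (2) is a symmetry argument of the kind used by Ewerhart (2020). The new part is sufficiency. Beyond stability, only pairs of equations are restricted, and only where both responses are at their modes.

**Remark 1** For two series, such as cases and deaths, $\Sigma_1\cap\Sigma_2$ is the joint mode. Curvatures satisfying (2) exist exactly when the two slopes there have the same sign or both vanish. For three or more series, (2) implies restrictions free of the $w_j$, such as

$$\partial_2r_1\,\partial_3r_2\,\partial_1r_3=\partial_3r_1\,\partial_1r_2\,\partial_2r_3\quad\text{on }\Sigma_{\{1,2,3\}}.$$

**Remark 2** In a compatible system satisfying C1, the joint mode is the unique solution of $g=0$. Suppose also that C2 holds and that the $r_j$ are jointly $C^1$ in $y$ and a parameter. By the implicit function theorem, the nearby solution of the fitted equations estimates the joint mode at the rate of the parameter estimator. Whenever the $n^{-2/7}$ rate of Ullah et al. (2022) applies to each equation, it therefore applies to the joint mode, for any fixed $m$.

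## 3 | LINEAR SYSTEMS

### 3.1 | Criteria

Let $r_j(y_{-j})=(By)_j$, where $B$ has zero diagonal. Condition C1 says that the principal minors of $I-B$ are nonzero, so intercepts can be removed by a translation. Each $P_j$ is now a linear projection.

**Theorem 3** *Under C1, the linear system is*

*(a) weakly compatible if and only if the finite products of $P_1,\dots,P_m$ form a bounded set;*

*(b) compatible if and only if every sequence $P_{j_n}\cdots P_{j_1}y$ converges;*

*(c) regularly compatible with some curvatures if and only if $\Lambda(I-B)$ is symmetric positive definite for a positive diagonal matrix $\Lambda$.*

*In each case the density can be chosen log-concave.*

Parts (a) and (b) use known constructions of norms (Rota & Strang, 1960; Vladimirov et al., 2000). Part (c) is the Gaussian condition of Besag (1974), and it is easy to check.

### 3.2 | Undecidability

Without the curvature requirement, the problem changes completely.

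**Theorem 4** *There is an integer $m$ for which no algorithm decides any of the following questions, even for systems of $m$ equations satisfying C1.*

*(a) Given a rational matrix $B$, is the system weakly compatible?*

*(b) Given a rational matrix $B$, is there a density for which $(By)_j$ is the unique maximizer of the $j$th section, for every $j$ and almost every $y_{-j}$?*

*(c) Given rational matrices $B_0,B_1$, is the system with matrix $B_0+xB_1$ compatible for every covariate value $x\in(0,1)$?*

**Remark 3** By Theorem 3(a), it is also undecidable whether the Gauss–Seidel iteration is uniformly bounded over all orders of updating. By contrast, when outdated coordinate values may be used, convergence has the simple criterion that $(|b_{jk}|)$ has spectral radius below one (Chazan & Miranker, 1969).

## 4 | CONCLUDING REMARKS

Under C1, a system of modal regressions comes from a density with strictly unimodal conditionals exactly when ICM is stable. Under C2, positive curvature adds only the identity (2). Since no general test of compatibility exists, applied models should build it in, for example through Corollary 1 or Theorem 3(c).

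The characterizations hold for a fixed value of the predetermined variables and do not address stationarity of (1). Theorem 2 produces a $C^2$ density, and we do not claim higher smoothness. We also leave open whether strictly unimodal compatibility is decidable for a single matrix without a covariate.

## APPENDIX A | PROOFS FOR SECTION 2

### A.1 | Preliminaries

A move that lowers $y_j$ is a $\delta$-step exactly when $g_j\ge-\delta$ at its endpoint. For a move that raises $y_j$, the condition is $g_j\le\delta$. Hence every part of a $\delta$-step is a $\delta$-step. Within a compact set, the translate of a $\delta$-step by $\xi$ is a $(\delta+o(1))$-step as $\xi\to0$, by uniform continuity.

Call a function *$\delta$-monotone on $D$* if it does not increase along $\delta$-steps contained in $D$. Its convolution with a smooth probability kernel of sufficiently small support is then $\delta/2$-monotone on any given compact subset of the interior of $D$.

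A *brick* is a compactly supported $C^\infty$ function $\varphi\ge0$ such that, for each $k$, $g_k\partial_k\varphi\le0$ everywhere and $\partial_k\varphi=0$ near $\Sigma_k$. A countable sum of bricks with sufficiently small positive weights is integrable, vanishes at infinity, and can be differentiated termwise to all orders. If its sections are strictly unimodal, it is positive and so normalizes to a density.

Suppose now that C1 holds and $f$ witnesses compatibility. Put $V=-\log f$. For fixed $y_{-T}$, a minimizer of $V$ over $y_T$ exists and lies in $\Sigma_T$. It is unique by C1, and we denote the resulting point by $\pi_Ty$. The map $\pi_T$ is locally bounded and has a closed graph, so it is continuous. Put $V_T=V\circ\pi_T$, with $V_\emptyset=V$.

If $k\notin T$ and $0<t\le g_k(\pi_Ty)$, then $V_T(y-te_k)\le V(\pi_Ty-te_k)<V_T(y)$. Together with the symmetric argument, this gives

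$$V_T\text{ is strictly increasing in }y_k\text{ where }g_k\circ\pi_T>0,\text{ and strictly decreasing where }g_k\circ\pi_T<0. \tag{3}$$

**Lemma 1** *For every compact cube $D$ and $\varepsilon>0$, there are $\delta>0$ and a continuous $W$ with $V\le W\le V+\varepsilon$ that is $\delta$-monotone on $D$. If $y^0\in D$ and $\varepsilon<V(y^0)-V(P_jy^0)$, then $W$ is strictly monotone in $y_j$ near $y^0$.*

*Proof.* We choose $\varepsilon=\varepsilon_m>\dots>\varepsilon_1>\varepsilon_0=0$ downwards. Suppose $\varepsilon_{i+1}$ is chosen, and consider all $y\in D$, $|T|=i$ and $k\notin T$. If $g_k(\pi_Ty)=0$, then $V_T(y)=V_{T\cup\{k\}}(y)$ by C1. Compactness therefore gives $c_i>0$ such that

$$V_T(y)-V_{T\cup\{k\}}(y)\ge\varepsilon_{i+1}/2\ \Longrightarrow\ |g_k(\pi_Ty)|\ge2c_i .$$

Also, $V(y)=V_T(y)$ forces $y=\pi_Ty$. We can thus choose $\varepsilon_i\le\varepsilon_{i+1}/2$ such that

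$$V(y)-V_T(y)\le\varepsilon_i\ \Longrightarrow\ |g_k(y)-g_k(\pi_Ty)|\le c_i .$$

Take $0<\delta<\min_ic_i$ and define

$$W=\max_T\{V_T+\varepsilon_{|T|}\}.$$

Then $V\le W\le V+\varepsilon$. Suppose that $T$ attains the maximum at $y\in D$ and $k\notin T$. Comparison with $T\cup\{k\}$ and with $\emptyset$ shows that both premises above hold. Hence $|g_k(y)|>\delta$, and $g_k(y)$ has the sign of $g_k(\pi_Ty)$.

If $g_k(y)\ge-\delta$, every maximizing $V_T$ is therefore either independent of $y_k$ or, by (3), strictly increasing in $y_k$ near $y$. Only these sets $T$ matter near $y$, so $W$ is locally nondecreasing in $y_k$. The case $g_k(y)\le\delta$ is symmetric, and $\delta$-monotonicity follows.

Finally, if $j\in T$, then $V_T(y^0)+\varepsilon\le V(P_jy^0)+\varepsilon<V(y^0)$. No maximizing set at $y^0$ contains $j$, which gives strict monotonicity. ∎

### A.2 | Proof of Theorem 1

Clearly (b) implies (a).

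**(a) implies (b).** Fix $j$ and $y^0\notin\Sigma_j$, and put $\lambda=V(y^0)+2$. Apply Lemma 1 with $\varepsilon<\min\{1,V(y^0)-V(P_jy^0)\}$ and a cube whose interior contains $\{V\le\lambda\}$. Let $\widetilde W$ be the convolution of $W$ with a kernel of sufficiently small support. Let $\chi$ be smooth, with $\chi'<0$ on $(-\infty,\lambda)$ and $\chi=0$ on $[\lambda,\infty)$.

Then $\varphi=\chi(\widetilde W)$ is a brick. Moreover, $\partial_j\varphi(y^0)\ne0$, because $\widetilde W(y^0)<\lambda$ and $\partial_j\widetilde W(y^0)$ integrates the kernel against the Stieltjes measures of strictly monotone sections. For each $j$, countably many of the open sets $\{\partial_j\varphi\ne0\}$ cover the complement of $\Sigma_j$. A weighted sum of these bricks proves (b). This density also satisfies

$$\partial_jf=\partial_j^2f=0\quad\text{on }\Sigma_j. \tag{4}$$

**(a) implies (c).** Given a bounded set, let $\lambda$ be one plus the supremum of $V$ on it. Apply Lemma 1 with $\varepsilon=1$ and a cube whose interior contains $\{V\le\lambda\}$. Along a $\delta$-path from the set, interpolated linearly, $V\le W\le\lambda$ until the boundary of the cube is reached. The boundary is therefore never reached, and S1 holds.

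For S2, interpolate the path linearly, and let $\Omega$ be the limit set of the resulting curve. For each $\varepsilon$, Lemma 1 gives a function within $\varepsilon$ of $V$ that is eventually nonincreasing along the curve. Hence $V$ is constant on $\Omega$.

Choose $z\in\Omega$ for which $T=\{j:g_j(z)=0\}$ has the fewest elements. Take a small closed cube $O$ centred at $z$ on which $g_k$ and $g_k\circ\pi_T$ have the strict sign of $g_k(z)$ for all $k\notin T$. By minimality, $\Omega\cap O\subset\Sigma_T$.

Suppose the curve does not converge. If $O$ is small enough, there are arbitrarily late arcs in $O$ that start arbitrarily close to $z$ and end on $\partial O$. Their endpoints accumulate at some $z'\in\Omega\cap\partial O$. On late arcs, each $y_k$ with $k\notin T$ moves only against the sign of $g_k(z)$, so $(z_k'-z_k)g_k(z)\le0$. By C1, $z'_{-T}\ne z_{-T}$. Changing one coordinate at a time and using (3) gives

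$$V(z')=V_T(z')<V_T(z)=V(z),$$

a contradiction.

**(c) implies (a).** Fix $y$, $j$ and a point $y'\ne y$ on the segment from $y$ to $P_jy$. We claim that, for small $\delta$, no $\delta$-path leads from the closed $\delta$-ball about $y'$ to the one about $y$.

Otherwise there are $2^{-n}$-paths from $a_n$ to $b_n$ with $\|a_n-y'\|,\|b_n-y\|\le2^{-n}$. By S1 they are uniformly bounded for large $n$. Append to the $n$th path the move from $b_n$ to $b_n+y'-y$, which is an $o(1)$-step. The gaps $\zeta_n=a_{n+1}-(b_n+y'-y)$ are absolutely summable. Translate the $n$th path by $\sum_{k\ge n}\zeta_k$. The translated paths join into one bounded path with vanishing errors that accumulates at both $y$ and $y'$. This contradicts S2.

For small $\delta$, the set reachable by $\delta$-paths from the closed $\delta$-ball about $y'$ is thus bounded and misses a ball about $y$. It is a countable union of compact sets, and its indicator does not decrease along $\delta$-steps. Convolution gives a brick with $\varphi(y')=1$ and $\varphi(y)=0$. The inequality $\varphi(y')>\varphi(y)$ is an open condition, so countably many bricks serve all pairs $(y,y')$. Their weighted sum proves (a). ∎

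### A.3 | Proof of Corollary 1

For a bounded path with vanishing errors, let $I_j=[\liminf y_j,\limsup y_j]$. Every interior point of $I_j$ is crossed upwards and downwards infinitely often. By the definition of a step and the intermediate value theorem,

$$I_j\subset r_j\Big(\prod_{k\ne j}I_k\Big)\quad\text{whenever }I_j\text{ is not a point}. \tag{5}$$

(a) After rescaling the coordinates, $r$ is a contraction in the maximum norm, with constant $\theta<1$. This gives C1. Cubes centred at its fixed point with radius at least $\delta/(1-\theta)$ are invariant under $\delta$-steps, which gives S1. By (5), $\max_j|I_j|\le\theta\max_j|I_j|$, which gives S2.

(b) Put $\phi=r_1\circ r_2$. If the system is compatible, alternating ICM converges, and its limit is the unique minimizer of $V$. Thus $V(\phi^n(s),r_2(\phi^n(s)))$ decreases to $\min V$. The convergence is locally uniform by Dini's theorem, and so is that of $\phi^n$.

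Conversely, let $\phi^n\to s^*$ locally uniformly. If either $I_j$ is nondegenerate, (5) shows that both are and that $I_1\subset\phi(I_1)$. This is impossible, so S2 holds.

For S1, write $J^\delta$ for the closed $\delta$-neighbourhood of $J$, and put $\phi_\delta(J)=r_1(r_2(J)^\delta)^\delta$. Any bounded set lies in a compact box $J\times J'$ with $(s^*,r_2(s^*))$ in its interior and $r_1(J')^1\subset J$. For some $n$ and small $\delta$, $\phi_\delta^n(J)\subset J$. Put $J_1=\bigcup_{0\le k<n}\phi_\delta^k(J)$. Then $J_1\times(J'\cup r_2(J_1)^\delta)$ is a bounded box invariant under $\delta$-steps. ∎

### A.4 | Proof of Theorem 2

For necessity, stability follows from Theorem 1. With $V=-\log f$, differentiating $\partial_jV=0$ along $\Sigma_j$ gives $\partial_k\partial_jV=-w_j\partial_kr_j$. Symmetry of the Hessian gives (2).

For sufficiency we use the extension theorem of Whitney (1934). Let $p_y$ be polynomials of degree at most two, indexed by the points of a closed set. They are the Taylor polynomials of a $C^2$ function on $\mathbb R^m$ if, uniformly on compact subsets,

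$$\partial^\nu(p_y-p_{y'})(y')=o(\|y-y'\|^{2-|\nu|}),\qquad|\nu|\le2. \tag{6}$$

**Lemma 2** *Under C1, C2, stability and (2), there is $U\in C^2(\mathbb R^m)$ such that*

$$\partial_jU(y)=0,\qquad\nabla\partial_jU(y)=w_j(y)\nabla g_j(y)\qquad\text{whenever }g_j(y)=0. \tag{7}$$

*Proof.* By Theorem 1 the maps $\pi_T$ exist, and by C2 they are $C^2$. Let $F_i=\bigcup_{|T|=i}\Sigma_T$, with $F_{m+1}=\emptyset$. Starting from $U=0$, we show that a function satisfying (7) on $F_{i+1}$ can be corrected to satisfy it on $F_i$.

For $|T|=i$, use the coordinates $s=y_T-(\pi_Ty)_T$ and $z=y_{-T}$. In these coordinates $\Sigma_T=\{s=0\}$ and $\partial/\partial s_j=\partial_j$. On $\Sigma_T$, define

$$a_j(z)=-\partial_jU,\qquad A_{jk}(z)=w_j\partial_kg_j-\partial_j\partial_kU,\qquad j,k\in T.$$

The vector $a$ is $C^1$. The matrix $A$ is continuous, and it is symmetric by (2). The polynomials

$$s^\top\{a(z_0)+Da(z_0)(z-z_0)\}+\tfrac12s^\top A(z_0)s$$

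satisfy (6) on $\{s=0\}$, so they are the Taylor polynomials of some $U_T\in C^2$. At points of $\Sigma_T\cap F_{i+1}$, property (7) gives $a=0$, $Da=0$ and $A=0$. There $U_T$ vanishes together with its first two derivatives.

Return to the original coordinates, and assign to $y\in\Sigma_T$ the Taylor polynomial of $U_T$. This is consistent on $F_i$, because distinct sets $\Sigma_T$ meet only in $F_{i+1}$. Condition (6) holds within each $\Sigma_T$. It remains to check it for $y\in\Sigma_T$ and $y'\in\Sigma_{T'}$ with $T\ne T'$. Put $y''=\pi_{T\cup T'}y$. On compact sets, C1 and C2 give

$$\|y-y''\|\le C\max_{j\in T\cup T'}|g_j(y)|\le C'\|y-y'\|.$$

Both $U_T$ and $U_{T'}$ vanish to second order at $y''$, so Taylor's theorem yields (6).

Let $\widetilde U$ be a Whitney extension. It vanishes to second order on $F_{i+1}$, so $U+\widetilde U$ still satisfies (7) there. For $j\in T$, the function $\partial_j(U+\widetilde U)$ vanishes on $\Sigma_T$, as does $g_j$. Its derivative in direction $e_k$, $k\in T$, equals $w_j\partial_kg_j$ on $\Sigma_T$. These directions and the tangent space of $\Sigma_T$ span $\mathbb R^m$. Hence (7) holds on $F_i$. ∎

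By (7), $\partial_jU=g_j\widetilde w_j$, where

$$\widetilde w_j(y)=\int_0^1\partial_j^2U\big(P_jy+tg_j(y)e_j\big)\,dt$$

is continuous and positive on $\Sigma_j$. The closed set $Z_j=\{\widetilde w_j\le0\}$ is therefore disjoint from $\Sigma_j$.

Let $V_1$ be minus the logarithm of the density constructed for Theorem 1(b). Its sublevel sets are compact, and $\partial_jV_1\ne0$ on $Z_j$. We can thus choose a smooth $\Psi$ with $\Psi'>0$, growing so fast that

$$\Psi'(V_1)|\partial_jV_1|>|\partial_jU|\ \text{ on each }Z_j,\qquad V:=U+\Psi(V_1)\ge\|y\|.$$

Then $g_j\partial_jV>0$ outside $\Sigma_j$. By (4) and (7), $\partial_j^2V=w_j$ on $\Sigma_j$. Take $f\propto e^{-V}$. ∎

## APPENDIX B | PROOFS FOR SECTION 3

### B.1 | Proof of Theorem 3

(a) If $f$ witnesses weak compatibility, then $\{f>c\}$ is nonempty, open and bounded for small $c>0$. It is invariant under every $P_j$, so the products are bounded. Conversely, let $V(y)=\sup_M\|My\|$ over all products $M$, including the identity. This is a norm with $V(P_jy)\le V(y)$, and we take $f\propto e^{-V}$.

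(b) Necessity follows from Theorem 1. For sufficiency, Vladimirov et al. (2000) proved the following: if all left-infinite products from a finite set of matrices converge, there is a norm $V$ with $V(My)<V(y)$ whenever $M$ belongs to the set and $My\ne y$. The sections of this norm are convex with unique minimizers $r_j$, so $f\propto e^{-V}$ works.

(c) The Hessian of $-\log f$ at its minimizer $0$ is $\operatorname{diag}(w_j(0))(I-B)$. It is symmetric, positive semidefinite and nonsingular. Conversely, use the Gaussian density with precision matrix $\Lambda(I-B)$. ∎

### B.2 | Proof of Theorem 4

For rational $p\times p$ matrices $M_1,M_2$, rational vectors $\alpha,\beta$ and a word $\omega$ over $\{1,2\}$, put

$$F(\omega)=\alpha^\top M_{\omega_k}\cdots M_{\omega_1}\beta .$$

For some fixed $p$, it is undecidable whether $F(\omega)>0$ for some $\omega$. This is the strict threshold problem for two-letter probabilistic automata (Blondel & Canterini, 2003), with the threshold absorbed into $\alpha$. We may assume that all entries lie in $[-1,1]$. Replace the data by

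$$\frac12\begin{pmatrix}M_i&-M_i\\-M_i&M_i\end{pmatrix},\qquad\frac12\begin{pmatrix}\alpha\\-\alpha\end{pmatrix},\qquad\begin{pmatrix}\beta\\-\beta\end{pmatrix},$$

and keep the same notation. The function $F$ is unchanged. Now $\alpha$, $\beta$ and all rows and columns of the $M_i$ sum to zero.

We construct a system in which five orders of updating simulate $F$, and every other order loses amplitude.

**Step 1: the system.** Place $d=10(p+1)$ nodes on a circle, in five consecutive groups

$$(O_\sigma,\ t_\sigma,\ h_\sigma,\ I_\sigma),\qquad\sigma=0,\dots,4.$$

Here $O_\sigma$ and $I_\sigma$ are registers of $p$ nodes, while $t_\sigma$ and $h_\sigma$ are single nodes. For $u\in\mathbb R^d$, let $\bar u$ be its mean and $\Pi u=\bar u\mathbf 1$. Define $d\times d$ matrices by $E_0=0$ and

$$(E_\sigma u)_{O_\sigma}=M_\sigma u_{I_\sigma}\quad(\sigma=1,2),\qquad(E_3u)_{O_3}=u_{h_3}\beta,\qquad(E_4u)_{t_4}=\alpha^\top u_{I_4},$$

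$$(Cu)_{I_\sigma}=\sum_{i=1}^3(u_{O_i}-u_{O_0})\quad\text{for every }\sigma,$$

with all other rows zero. For a small rational $\tau>0$ and $x\in[0,1)$, put

$$\kappa=\tau^2,\qquad\varepsilon=\kappa^2,\qquad q=\frac{\kappa}{d-2\kappa},\qquad a=1-x\kappa,\qquad\lambda=a(1+2q).$$

Let $\kappa_i=\kappa$ at the five nodes $t_\sigma$, and $\kappa_i=2\kappa$ elsewhere. With indices modulo $d$, set

$$K=-\sum_i\kappa_ie_ie_{i+1}^\top+\varepsilon\sum_\sigma E_\sigma,\qquad R=\lambda\Pi+\varepsilon C,$$

$$Q=\Pi+\tau(I-\Pi),\qquad G=(R+K)Q^{-1}.$$

The system has $m=2d$ coordinates $y=(u,v)$ and matrix

$$B=\begin{pmatrix}K&G\\-Q&0\end{pmatrix}=B_0+xB_1,$$

which has zero diagonal. The matrices $B_0,B_1$ are rational. All constants in $O(\cdot)$ below depend only on $d$. One sufficiently small $\tau$ therefore serves all instances and all $x$, and the construction is computable.

The matrix $Q$ is doubly stochastic, and $G=\Pi+O(\tau)$. Consider a subsystem $T$ with $i$ coordinates from $u$ and $i'$ from $v$. As $\tau\to0$, $\det(I-B_{TT})\to1+ii'/d^2$, so C1 holds. The spectral radius of the entrywise absolute value of $B_{TT}$ tends to $\sqrt{ii'}/d$. Hence Corollary 1(a) applies to every proper subsystem.

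**Step 2: five sweeps.** Call $(u,-Qu)$ a *synchronized* state. *Sweep $\sigma$* updates each $u_i$ once, in circular order from $h_\sigma$ to $t_\sigma$. The entries of $K$ that read an already updated node form the matrix

$$K_\sigma=-\kappa e_{t_\sigma}e_{h_\sigma}^\top+\varepsilon E_\sigma,\qquad K_\sigma^2=0.$$

From a synchronized state, the result $u'$ of the sweep satisfies $u'=-Ru+K_\sigma(u'-u)$. Thus

$$u'=-A_\sigma u,\qquad A_\sigma=R+K_\sigma(I+R)=\Pi+O(\kappa).$$

Updating all of $v$ then restores synchronization.

Let $z^n=A_{\sigma_n}\cdots A_{\sigma_1}\mathbf 1$, $c_0=1$, $c_{n+1}=\lambda\bar z^n$ and $s_n=c_n+c_{n-1}$. Starting from $o_0=o_{-1}=0$, define

$$o_n=\begin{cases}\varepsilon^2M_{\sigma_n}(o_{n-1}+o_{n-2}),&\sigma_n=1,2,\\ \varepsilon s_n\beta,&\sigma_n=3,\\ 0,&\sigma_n=0,4,\end{cases}\qquad\rho_n=\varepsilon^2\alpha^\top(o_{n-1}+o_{n-2})1\{\sigma_n=4\}.$$

By induction, $z^n-c_n\mathbf 1$ equals $\varepsilon o_{n-1}$ on every $I_\sigma$, $o_n$ on $O_{\sigma_n}$, $\rho_n-\kappa s_n$ at $t_{\sigma_n}$, and zero elsewhere. Each $o_n$ sums to zero, so $\bar z^n=c_n+(\rho_n-\kappa s_n)/d$. With $\ell_n=c_n-qc_{n-1}$, this becomes

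$$\ell_{n+1}=a\ell_n-(1-a)qc_n+\lambda\rho_n/d. \tag{8}$$

A second induction gives $1/2\le c_n/c_{n-1}\le2$ and $\|o_n\|\le c_n$. Indeed, the earlier bounds imply $\|o_n\|,|\rho_n|=O(\varepsilon)c_n$, and then $c_{n+1}=(1+O(\kappa))c_n$. In particular, $c_n>0$ and $\ell_n=(1+O(\kappa))c_n$.

Suppose that $F(\omega)>0$ for a word of length $k$. Repeat the sweeps

$$3,\ 0,\ \omega_1,\ 0,\ \dots,\ \omega_k,\ 0,\ 4,\ 0$$

periodically. Once in each period, $\rho_n=\varepsilon^{2k+3}s_{n-2k-2}F(\omega)$, and otherwise $\rho_n=0$. The nonzero value is at least $c_\omega\ell_n$, where $c_\omega>0$ does not depend on $n$ or $x$. By (8), $\ell_{n+1}\ge(1-2x\kappa)\ell_n+\lambda\rho_n/d$. Hence $\ell_n\to\infty$ for all sufficiently small $x\ge0$. By Theorem 3(a), these systems are not weakly compatible. The property in question (b) implies weak compatibility by continuity. All three questions therefore have the answer no, where (a) and (b) are asked of $B_0$.

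**From now on, suppose that $F(\omega)\le0$ for every word.** We show that all three answers are yes.

Each $o_n$ is a nonnegative combination of vectors $M_{\omega_k}\cdots M_{\omega_1}\beta$, so $\rho_n\le0$. By (8), $0<\bar z^n\le(1+O(\kappa))a^n$. Write $A_\sigma=\Pi+\Delta_\sigma$ and expand

$$A_{\sigma_n}\cdots A_{\sigma_1}=\sum_{k=1}^nA_{\sigma_n}\cdots A_{\sigma_{k+1}}\Pi\Delta_{\sigma_{k-1}}\cdots\Delta_{\sigma_1}+\Delta_{\sigma_n}\cdots\Delta_{\sigma_1}.$$

Since $\Delta_\sigma=O(\kappa)$, it follows that

$$\big|\overline{A_{\sigma_n}\cdots A_{\sigma_1}u}\big|\le a^n\{|\bar u|+O(\kappa)\|u\|\}. \tag{9}$$

Let $N(u)$ be the supremum of the left side over all $n\ge0$ and all sweeps. It is a seminorm, with

$$N(A_\sigma u)\le N(u),\qquad|\bar u|\le N(u)\le|\bar u|+O(\kappa)\|u\|. \tag{10}$$

**Step 3: incomplete runs.** Split an arbitrary sequence of ICM updates into maximal runs of $u$-updates and $v$-updates. A run is *complete* if it updates all $d$ coordinates of its group. While $\|y\|\le2$, a $u$-update writes $\bar v+O(\tau)$. A $v$-update writes $-\bar u+O(\tau)$, and this value has modulus at most $\|u\|$. Put $\eta=d^{-3}$.

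**Lemma 3** *Consider runs $\mathsf U_1\mathsf V_1\mathsf U_2\mathsf V_2\cdots$ from a state with $\|y\|\le1$, in which all $v$-runs are incomplete. Then $\|y\|\le1+O(\tau)$ throughout. Every value written in $\mathsf U_k$, $k\ge2$, has modulus at most $1-\eta/2$.*

*Proof.* The norm bound holds through $\mathsf V_1$. Assume it through $\mathsf V_{k-1}$, and suppose that $\bar v>1-\eta$ after that run. Then every $v_i\ge1-d^{-2}-O(\tau)$.

One of these coordinates was not updated in $\mathsf V_{k-1}$. During $\mathsf U_{k-1}$, therefore, $\bar v\ge-1+2/d-\eta-O(\tau)$. That run wrote at least one coordinate, so after it $\bar u\ge-1+2d^{-2}-d^{-4}-O(\tau)$. The values written in $\mathsf V_{k-1}$ are then at most $1-2d^{-2}+d^{-4}+O(\tau)$, a contradiction.

By symmetry, $|\bar v|\le1-\eta$ after $\mathsf V_{k-1}$. This bounds the values written in $\mathsf U_k$. The norm bound then persists through $\mathsf V_k$ with the same constant. ∎

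**Step 4: every other order loses.** A *segment* starts at a synchronized state and consists of runs $\mathsf U_1\mathsf V_1\cdots\mathsf U_k\mathsf V_k$, where $\mathsf V_k$ is the only complete $v$-run. It maps $u$ to some $u'$. The segment is *legal* if $k=1$ and $\mathsf U_1$ is one of the five sweeps, apart from immediate repetitions, which have no effect. In that case $N(u')\le N(u)$. Put

$$\zeta=\frac{\eta}{4d},\qquad H(u)=\max\{N(u),(1-\zeta)\|u\|\}.$$

**Lemma 4** *There is $\gamma>0$ such that every coordinate rewritten in a segment satisfies $(1-\zeta)|u_i'|\le(1-\gamma)H(u)$. If the segment is not legal, then also $N(u')\le(1-\gamma)H(u)$.*

*Proof.* Normalize so that $\|u\|=1$ and $\bar u\ge0$. Values written in $\mathsf U_1$ equal $-\bar u+O(\tau)$. Values written in later $u$-runs have modulus at most $1-\eta/2$. Since $H(u)\ge\max\{\bar u,1-\zeta\}$, the first claim follows.

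If $k\ge2$ or $\bar u\le1-\eta/2$, some coordinate of $u'$ has modulus at most $1-\eta/2+O(\tau)$. By (10), $N(u')\le1-2\zeta+O(\tau)$, which suffices. Otherwise $k=1$ and every $u_i\ge1-d^{-2}/2$. If $\mathsf U_1$ is incomplete, then $u'$ has coordinates of both signs, and the same bound holds.

It remains to treat a complete run $\mathsf U_1$ that is not a sweep. If $\tilde u$ is the current vector, an update of node $i$ writes

$$-(Ru)_i+\{K(\tilde u-u)\}_i=-\bar u+O(\kappa).$$

Let $J$ be the set of nodes $i$ such that node $i+1$ is updated before the last update of $i$. Substituting the last estimate into its left side gives

$$-u'=Ru-\sum_{i\in J}\kappa_i(\bar u+u_{i+1})e_i+O(\kappa^2). \tag{11}$$

If $i\notin J$, all updates of $i$ precede all updates of $i+1$. As the nodes form a circle, $J$ is nonempty. If $J=\{t_\sigma\}$, the run is sweep $\sigma$. Hence $\sum_{i\in J}\kappa_i\ge2\kappa$.

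The vector $z=A_0u$ has the expansion (11) with $J=\{t_0\}$. Since $3/2\le\bar u+u_{i+1}\le2$, we obtain $-u'=z+\xi$ with $\|\xi\|=O(\kappa)$ and $\bar\xi\le-\kappa/(2d)$. Put $t=-\bar\xi/\bar z$, so that $\kappa/(4d)\le t=O(\kappa)$. The vector $\xi+tz$ has mean zero and norm $O(\kappa)$. By (10) and $N(u)\ge1/2$,

$$N(u')\le(1-t)N(z)+N(\xi+tz)\le(1-t)N(u)+O(\kappa^2)\le\Big(1-\frac{\kappa}{8d}\Big)N(u).\qquad∎$$

Thus $H$ does not increase across segments. Lemma 3 controls the updates before the first complete $v$-run and after the last one, since $v$-updates never increase $\|y\|$. All products of the $P_j$ are therefore bounded. By Theorem 3(a), question (a) has the answer yes.

**Step 5: uniqueness of the modes.** We claim that every infinite ICM sequence either converges or eventually consists of legal segments.

If some coordinate is updated only finitely often, the sequence converges by Step 1 and Corollary 1(a). Suppose instead that all coordinates are updated infinitely often, and that the sequence is not eventually legal. There are two cases.

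- There are finitely many complete $v$-runs. After the last one, Lemma 3 shows that $\|y\|$ repeatedly falls by the factor $1-\eta/2$, as all of $u$ and then all of $v$ are rewritten.
- There are infinitely many segments that are not legal. By Lemma 4, $H$ falls by the factor $1-\gamma$ whenever such a segment has occurred and all of $u$ has been rewritten.

In both cases the sequence tends to zero, which proves the claim.

If $x>0$, then $a<1$. By (9) and $A_\sigma=\Pi+O(\kappa)$, eventually legal sequences also tend to zero. By Theorem 3(b), question (c) has the answer yes.

Now let $x=0$. All states within legal segments lie in a finite union $Z$ of subspaces of dimension at most $d$. Let $\mathcal S$ be the compact closure of the set of products, including the identity, and let $(q_n)$ enumerate $\mathbb Q^m$. Using suprema over orbits, in the manner of Auslander (1964), define

$$V(y)=\max_{M\in\mathcal S}\|My\|+\sum_{n\ge1}2^{-n}\max_{M\in\mathcal S}\big(1-\|My-q_n\|\big)_+ .$$

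This function is continuous, $V(y)\ge\|y\|$, and $V(P_jy)\le V(y)$.

Suppose that $z=P_jy\ne y$ and $V(z)=V(y)$. Equality then holds term by term, and letting $q_n$ approach $y$ shows that $y\in\mathcal Sz$. Choose finite products $L_n$ with $\sum_n\|L_nz-y\|$ arbitrarily small. Starting from $z$, apply $L_1,P_j,L_2,P_j,\dots$ in turn. Because all products are bounded, this ICM sequence visits prescribed neighbourhoods of both $z$ and $y$ infinitely often. If these neighbourhoods are small, it does not converge, so it eventually lies in $Z$. As $Z$ is closed, $z\in Z$.

For $f\propto e^{-V}$, the $j$th section thus has a unique maximizer unless $y_{-j}$ lies in the projection of $Z$. This is a null set, since $d<m-1$. Question (b) also has the answer yes.

An algorithm for any of the three questions would therefore decide whether $F(\omega)>0$ for some word, which is impossible. ∎
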